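\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,framed,fullpage,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{mainthm}{Theorem \ref{thm:main}}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\dkl}[2]{\mathrm{D}\left(#1\,\middle\|\,#2\right)}

\title{A Short Analysis of Variance-Calibrated Noise\\in Adaptive Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analyst who chooses each statistical query after seeing the earlier answers can overfit a dataset. Feldman and Steinke (COLT 2018) proved that Gaussian noise scaled to the empirical standard deviation of each query prevents this, with error that scales with the query's true standard deviation. Their proof passes through two notions of stability, a bound on mutual information, and separate generalization bounds for the mean and the variance.

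We give a short, self-contained proof of their theorem, with the same algorithm, parameters and constant, for every sample size and number of queries. We compare the interaction with one in which a single data point's value is replaced by the average of the others. This replacement moves the variance by no more than it moves the mean, so the stability calculation takes a few lines. One change of measure, applied to that data point, then controls the overfitting and the size of the noise together.
\end{abstract}

\section{Introduction}

A sample is a reliable guide to its population when the questions put to it are fixed in advance. It can be a poor guide when the questions are suggested by earlier answers. Dwork, Feldman, Hardt, Pitassi, Reingold, and Roth \cite{DFHPRR15} model this as follows. An algorithm holds $n$ independent samples from an unknown distribution $\cP$ on $\X$. An analyst submits \emph{statistical queries} $\psi_1,\dots,\psi_k:\X\to[0,1]$ one at a time, and the algorithm must estimate each mean $\cP[\psi_j]=\E_{X\sim\cP}[\psi_j(X)]$ before the next query is chosen.

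Adding Gaussian noise of a fixed variance to the empirical means gives error about $k^{1/4}/\sqrt n$, up to logarithmic factors \cite{DFHPRR15,BNSSSU16}. This is wasteful for a query whose standard deviation $\sd(\psi_j(\cP))$ is small. Feldman and Steinke \cite{FS18} showed that the noise can instead be scaled to the empirical standard deviation, as in Figure~\ref{fig:alg}. Two difficulties then arise. The noise level itself leaks information about the sample, and the analyst may inflate the noise by overfitting the empirical variance.

\begin{figure}[ht]
\begin{framed}
\noindent The algorithm $M$ has parameters $t,T>0$ and holds $s\in\X^n$. In round $j=1,\dots,k$:
\begin{enumerate}
\item It receives $\psi_j:\X\to[0,1]$.
\item It sets $\mu_j=\frac1n\sum_{i=1}^n\psi_j(s_i)$ and $\sigma_j^2=\frac1n\sum_{i=1}^n(\psi_j(s_i)-\mu_j)^2$.
\item It returns $V_j=\mu_j+\xi_j\sqrt{\max\{\sigma_j^2/t,\,1/T\}}$, with a fresh $\xi_j\sim\cN(0,1)$.
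\end{enumerate}
\end{framed}
\caption{The algorithm of Feldman and Steinke.}\label{fig:alg}
\end{figure}

\subsection{Our Contributions}

We give a simpler proof of their accuracy guarantee.

\begin{thm}[Main Theorem of \cite{FS18}]\label{thm:main}
Let $n,k\ge1$ and let $\cP$ be a distribution on $\X$. Run $M$ on $S\sim\cP^n$ with $T=n^2/k$ and $t=n\sqrt{2\ln(2k)/k}$. Then, for every adaptive analyst,
\[
\E\left[\max_{1\le j\le k}\frac{|V_j-\cP[\psi_j]|}{\max\{\tau\cdot\sd(\psi_j(\cP)),\,\tau^2\}}\right]\le4,
\qquad\text{where}\qquad
\tau=\sqrt{\frac{\sqrt{2k\ln(2k)}}{n}}.
\]
\end{thm}

The proof in \cite{FS18}, given for $n,k\ge20$, first shows that $M$ has \emph{average leave-one-out KL} (ALKL) stability. It converts this to mutual information stability, and then to a bound on the mutual information between the sample and the output. From that bound it derives one generalization theorem for means and another for variances. We keep the notion of ALKL stability, but shorten both its verification and its use.

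\paragraph{Imputing a value instead of deleting it.}
Feldman and Steinke sketch a quick stability argument for $\{0,1\}$-valued queries. It relies on the fact that deleting a value moves the variance by no more than the mean. This fails for real values: deleting $\frac12$ from $(0,\frac12,1)$ changes the variance but not the mean. Their full proof therefore needs a separate fourth-moment calculation. We replace the value by the average of the others. The inequality then holds for all $[0,1]$-valued queries (Lemma~\ref{lem:impute}), and that calculation is no longer needed.

\paragraph{One test function at one data point.}
Let $u$ be the worst query, centered and rescaled. Its overfitting is the empirical mean of $u$. By the AM--GM inequality, its noise is at most the empirical mean of $u^2/4$ plus terms that do not involve the data. So it suffices to bound the empirical mean of the single function $u+u^2/4$. We do so one data point at a time, by passing to the interaction that never sees that point (Proposition~\ref{prop:gen}). This one use of $\ln x\le x-1$ replaces mutual information stability, the mutual information bound, and both generalization theorems.

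\subsection{Related work}

The closest work is \cite{FS18}, and we know of no other proof of Theorem~\ref{thm:main}. We compare with its revised version, whose authors report that mutual information made it much simpler than their initial analysis. We take three things from that paper: ALKL stability; the observation that the squared leave-one-out shifts of the mean average to $\sigma^2/(n-1)^2$; and the $\cosh$ argument for Lemma~\ref{lem:max}. Passing to the worst query is the monitor technique of Bassily et al.\ \cite{BNSSSU16}, which \cite{FS18} also uses. The mutual information bound of \cite{FS18} has other consequences, which we do not recover.

Our change of measure is a form of the Donsker--Varadhan inequality, and applying it to one data point is a known idea. Bu, Zou, and Veeravalli \cite{BZV20}, building on Raginsky et al.\ \cite{RRTWX16}, bound generalization error by the information in individual samples. Negrea et al.\ \cite{NHDKR19} compare Langevin dynamics with a process that forecasts held-out gradients by the average of the remaining ones. That is close to our imputation, although their noise variance does not depend on the data. Blanc \cite{Bla23} sketches a direct argument that ALKL stability bounds the bias of a bounded test, and also tailors the comparison algorithm to the mechanism. The variance identity in Lemma~\ref{lem:impute} is the classical updating formula \cite{Wel62}. What we add is the use of imputation to control a data-dependent noise level, and the reduction of the whole error to one test function.

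Variance-dependent guarantees are also known for other algorithms: a private median of means \cite{FS17}, Gaussian noise with a variance bound given in advance \cite{SL23}, and subsampling \cite{Bla23}, where $\sqrt{\cP[\psi](1-\cP[\psi])}$ takes the place of the standard deviation. Those results hold with high probability, but they do not cover Figure~\ref{fig:alg}. The citations in this paper are for credit only, and no proof below relies on them.

\section{Notation \& Basic Properties}

For $s\in\X^n$ and $f:\X\to\R$, let $s[f]=\frac1n\sum_{i=1}^nf(s_i)$, and let $s_{-i}$ be $s$ without its $i$th entry. The variance of a list of $n$ numbers is normalized by $n$. Put $L=2\ln(2k)$. The parameters of Theorem~\ref{thm:main}, which we use throughout, satisfy
\begin{equation}\label{eq:params}
t/T=\tau^2,\qquad t\tau^2=L,\qquad n\tau^2=\sqrt{kL},\qquad kt=n^2\tau^2 .
\end{equation}
In particular, the noise in round $j$ has variance $\max\{\sigma_j^2,\tau^2\}/t$.

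The analyst's coins are independent of the sample and the noise, so we condition on them. Each $\psi_j$ is then determined by the first $j-1$ answers, and $V=(V_1,\dots,V_k)$ determines the whole transcript. As usual, $\psi_j(x)$ is assumed jointly measurable in those answers and $x$.

The KL divergence between positive probability densities is $\dkl pq=\int p\ln(p/q)$. For Gaussians, integrating the log-ratio and using $\ln x\le x-1$ gives
\begin{equation}\label{eq:gauss}
2\,\dkl{\cN(\mu,\alpha)}{\cN(\nu,\beta)}
=\frac{(\mu-\nu)^2}{\beta}+\frac\alpha\beta-1+\ln\frac\beta\alpha
\le\frac{(\mu-\nu)^2}{\beta}+\frac{(\alpha-\beta)^2}{\alpha\beta}.
\end{equation}

\section{From Average KL Stability to Generalization}

We state the stability notion in terms of densities. As \cite{FS18} allows, the algorithm run on $n-1$ points may differ from the one being analyzed.

\begin{defn}[ALKL stability \cite{FS18}]
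Consider an algorithm whose output on $s\in\X^n$ has a positive density $p_s$ on $\R^k$. It is \emph{$\varepsilon$-ALKL stable} if there are positive probability densities $q_z$, indexed measurably by $z\in\X^{n-1}$, such that
\[
\frac1n\sum_{i=1}^n\dkl{p_s}{q_{s_{-i}}}\le\varepsilon\qquad\text{for every }s\in\X^n .
\]
\end{defn}

\begin{prop}\label{prop:gen}
Let $V$ be the output of an $\varepsilon$-ALKL stable algorithm on $S\sim\cP^n$. For each $v\in\R^k$, let $u_v:\X\to[-1,1]$ satisfy $\cP[u_v]=0$ and $\cP[u_v^2]\le\tau^2$, with $u_v(x)$ measurable in $(v,x)$. Then
\[
\E\Big[S\big[u_V+u_V^2/4\big]\Big]\le\varepsilon+\tfrac32\tau^2 .
\]
\end{prop}

\begin{proof}
The power series of $e^{y+y^2/4}$ begins with $1+y$. Its other coefficients are nonnegative and sum to $e^{5/4}-2<\frac32$. Hence $e^{y+y^2/4}\le1+y+\frac32y^2$ for $|y|\le1$. Writing $f_v=u_v+u_v^2/4$, we get $\cP[e^{f_v}]\le1+\frac32\tau^2$ for every $v$.

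Fix $i$. By $\ln x\le x-1$,
\begin{align*}
\E\left[f_V(S_i)-\ln\frac{p_S(V)}{q_{S_{-i}}(V)}\right]
&\le\E\left[e^{f_V(S_i)}\,\frac{q_{S_{-i}}(V)}{p_S(V)}\right]-1\\
&=\E\left[\int\cP[e^{f_v}]\,q_{S_{-i}}(v)\,dv\right]-1\;\le\;\tfrac32\tau^2 .
\end{align*}
For the equality, first integrate over $V$, which cancels $p_S$. Then integrate over $S_i$, which is independent of $S_{-i}$. Thus $\E[f_V(S_i)]\le\E\big[\dkl{p_S}{q_{S_{-i}}}\big]+\frac32\tau^2$. Average over $i$.
\end{proof}

\section{Analysis of the Algorithm}

\subsection{Stability of the algorithm}

\begin{prop}\label{prop:stable}
For $n\ge2$ and every analyst, the algorithm that maps $s$ to the answers $V$ of $M$ is $\varepsilon$-ALKL stable with
\[
\varepsilon=\frac C2\Big(\frac n{n-1}\Big)^2\tau^2,\qquad\text{where}\qquad C=1+\frac1{\sqrt{kL}}+\frac1L .
\]
\end{prop}

The proof rests on the following property of imputation.

\begin{lem}\label{lem:impute}
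Let $n\ge2$ and let $x_1,\dots,x_n\in[0,1]$ have mean $\mu$ and variance $\sigma^2$. Replace $x_i$ by the average of the other entries. Let $\tilde\mu_i$ and $\tilde\sigma_i^2$ be the mean and variance of the new list, and let $d_i=\mu-\tilde\mu_i$. Then
\[
0\le\sigma^2-\tilde\sigma_i^2\le|d_i|\le\frac1n
\qquad\text{and}\qquad
\frac1n\sum_{i=1}^nd_i^2=\frac{\sigma^2}{(n-1)^2}.
\]
\end{lem}

\begin{proof}
The new entry equals $\tilde\mu_i$, so comparing the sums of the two lists gives $x_i-\tilde\mu_i=nd_i$. Hence $|d_i|\le1/n$. Also $x_i-\mu=(n-1)d_i$, which gives the identity on the right. Finally,
\[
\sigma^2+d_i^2=\frac1n\sum_{\ell=1}^n(x_\ell-\tilde\mu_i)^2=\tilde\sigma_i^2+nd_i^2,
\]
where the second equality separates the term $\ell=i$. So $\sigma^2-\tilde\sigma_i^2=(n-1)d_i^2\in[0,|d_i|]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
The comparison algorithm holds $z\in\X^{n-1}$. It evaluates each query on its $n-1$ points, appends their average as an $n$th value, and answers from this list as $M$ would. Let $q_z$ be the density of its answers to the same analyst.

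Fix $s$ and one query $\psi$, and apply Lemma~\ref{lem:impute} to $x_i=\psi(s_i)$. Put $a=\max\{\sigma^2,\tau^2\}$ and $b_i=\max\{\tilde\sigma_i^2,\tau^2\}$, so that $0\le a-b_i\le|d_i|\le1/n$. The answer of $M$ on $s$ has law $\cN(\mu,a/t)$, and that of the comparison algorithm on $s_{-i}$ has law $\cN(\tilde\mu_i,b_i/t)$. By \eqref{eq:gauss} and \eqref{eq:params}, their divergence $D_i(\psi)$ satisfies
\[
2D_i(\psi)\le\frac{td_i^2}{b_i}+\frac{d_i^2}{ab_i}
=\frac{td_i^2}{a}\Big(\frac a{b_i}+\frac1{tb_i}\Big)
\le\frac{td_i^2}{a}\Big(1+\frac1{n\tau^2}+\frac1{t\tau^2}\Big)=\frac{Ctd_i^2}{a}.
\]
Since $a\ge\sigma^2$, the identity in Lemma~\ref{lem:impute} gives $\frac1n\sum_iD_i(\psi)\le\frac{Ct}{2(n-1)^2}$.

Both $p_s$ and $q_{s_{-i}}$ are products of $k$ conditional Gaussian densities, so their log-ratio is a sum of $k$ terms. Under $V\sim p_s$, the $j$th term has conditional mean $D_i(\psi_j)$ given $V_1,\dots,V_{j-1}$. Therefore
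\[
\frac1n\sum_{i=1}^n\dkl{p_s}{q_{s_{-i}}}
=\sum_{j=1}^k\E_{V\sim p_s}\left[\frac1n\sum_{i=1}^nD_i(\psi_j)\right]
\le\frac{Ckt}{2(n-1)^2}=\varepsilon .\qedhere
\]
\end{proof}

\subsection{Accuracy guarantees}

The last ingredient is a standard bound on the largest noise variable.

\begin{lem}\label{lem:max}
If $\xi_1,\dots,\xi_k\sim\cN(0,1)$ and $Z=\max_j\xi_j^2$, then $\E[Z]\le L$.
\end{lem}

\begin{proof}
By its power series, $z\mapsto\cosh\sqrt{Lz}$ is convex and strictly increasing on $[0,\infty)$. The claim follows because Jensen's inequality gives
\[
\cosh\sqrt{L\E[Z]}\le\E\big[\cosh\sqrt{LZ}\big]\le\sum_{j=1}^k\E\big[\cosh(\sqrt L\,\xi_j)\big]=ke^{L/2}=\tfrac12e^L\le\cosh L .\qedhere
\]
\end{proof}

\begin{mainthm}[Main Theorem, restated]
Let $w_j=\max\{\tau\cdot\sd(\psi_j(\cP)),\tau^2\}$ and $R=\max_j|V_j-\cP[\psi_j]|/w_j$. Then $\E[R]\le4$ for all $n,k\ge1$.
\end{mainthm}

\begin{proof}
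Let $J$ be the first index attaining the maximum, and let $\eta\in\{\pm1\}$ be the sign of $V_J-\cP[\psi_J]$, with $\eta=1$ at zero. Put
\[
c=\tau^2/w_J\le1,\qquad u_V=\eta c\,(\psi_J-\cP[\psi_J]).
\]
The function $u_V$ depends on the sample only through $V$. It satisfies $|u_V|\le1$, $\cP[u_V]=0$ and $\cP[u_V^2]\le\tau^2$. Its empirical variance is $c^2\sigma_J^2$, so $c^2\max\{\sigma_J^2,\tau^2\}\le S[u_V^2]+\tau^2$. By the definition of $V_J$ and the inequality $xy\le x^2+y^2/4$,
\[
\tau^2R=S[u_V]+\frac{\eta\,\xi_J}{\sqrt t}\cdot c\sqrt{\max\{\sigma_J^2,\tau^2\}}
\le S[u_V]+\frac Zt+\frac{S[u_V^2]+\tau^2}{4}.
\]
Lemma~\ref{lem:max} gives $\E[Z]/t\le\tau^2$, and so
\begin{equation}\label{eq:reduce}
\E[R]\le\frac54+\frac1{\tau^2}\E\Big[S\big[u_V+u_V^2/4\big]\Big].
\end{equation}

Suppose $k\ge2$ and $n\ge8$, which includes the range treated in \cite{FS18}. Then $L\ge2\ln4>\frac73$ and $\sqrt{kL}\ge\sqrt{4\ln4}>\frac73$. Proposition~\ref{prop:stable} thus gives $\varepsilon\le\frac12\cdot\frac{13}7\cdot(\frac87)^2\tau^2<\frac54\tau^2$. By \eqref{eq:reduce} and Proposition~\ref{prop:gen},
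\[
\E[R]\le\frac54+\frac54+\frac32=4 .
\]

The two remaining cases need no stability. If $k=1$, then $u_V=\pm u$ for a fixed function $u$, and $\E|S[u]|\le\tau/\sqrt n\le\tau^2$ because $n\tau^2=\sqrt{2\ln2}>1$. So \eqref{eq:reduce} gives $\E[R]\le\frac54+1+\frac14<4$. If $k\ge2$ and $n\le7$, then $\tau^2=\sqrt{kL}/n>\frac13$, whereas $\sigma_j^2\le\frac14$. The noise in round $j$ is therefore $\tau^2\xi_j/\sqrt L$. Since $|\mu_j-\cP[\psi_j]|\le1$ and $w_j\ge\tau^2$, Lemma~\ref{lem:max} gives $\E[R]\le1/\tau^2+\E\sqrt{Z/L}\le4$.
\end{proof}

\end{document}
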